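# FINDING A MODEL OF BOUNDED SIZE WITH THE SAME MARGINAL EQUATIONS AS A MULTINOMIAL GRAPHICAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal set onto which a graphical model can be collapsed may contain every variable, even when only two are of interest. We show that, for undirected multinomial models, the polynomial equations satisfied by the marginal distributions always come from a model of bounded size. If the variables of interest form a table with $N$ cells, the same equations are implied by a model on a minor of the graph with at most $f(N)$ vertices, each having at most $N$ levels. The other variables of the original model may be arbitrarily many and may have arbitrary finite numbers of levels. The function $f$ is computable but very large. It follows that, for each table format, hierarchical models with hidden variables and tensor networks define only finitely many varieties. The restriction to equations is necessary: six binary variables already have infinitely many marginal models with distinct Euclidean closures.

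## 1. Introduction and preliminaries

A graphical model often contains many more variables than a given question concerns. One would like to replace it by a small model with the same implications for the set $A$ of variables of interest. Collapsibility, studied by Asmussen and Edwards [1], is the classical way of doing so. Madigan and Mosurski [11] found the minimal collapsible set containing $A$ for decomposable models. Wang, Guo and He [15] identified it, for every undirected graph, with the smallest set that contains $A$ and is closed under induced paths. Heng et al. [7] give a recent algorithm based on minimal separators.

The size of this set is not controlled by $A$. If $A$ consists of two nonadjacent vertices of a cycle or a square grid, nothing can be removed. We therefore ask whether a large graph can impose anything on the distribution of $A$ that no small graph imposes.

Answers are known when the variables outside $A$, called hidden, are of a special kind. Zhang [16] bounded the size of regular latent tree models. Evans [6] showed that Bayesian networks have finitely many margins on a given set when the hidden state spaces are unrestricted. Rosset, Gisin and Wolfe [14] bounded the number of levels needed by hidden sources in a fixed network. Draisma and Kuttler [4] obtained a degree bound in the opposite regime, with one fixed hidden variable and many observed ones. For electrical networks, Li and Schild [10] found small minors that approximate the response at the terminals. We know of no published bound on the number of hidden variables for general undirected models with prescribed numbers of levels. One difficulty is that, when these numbers differ, even the rank of a two-way margin is not determined by minimum cuts (Cui et al. [3]).

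We answer the question for multinomial models. A large graph imposes no system of equations that a bounded one cannot impose (Theorem 2.2), but it can have a marginal model that no bounded one has (Theorem 4.1).

We next fix notation. Let $G=(V,E)$ be a finite simple undirected graph in which each vertex $v$ is a variable with $q_v\ge2$ levels. For $U\subseteq V$, let $G(U)$ be the induced subgraph, let $G-U=G(V\setminus U)$, and let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$. Write $\mathcal X_U$ for the set of configurations of $U$, and $F(U)$ for the space of complex functions on $\mathcal X_U$. A *product function* is a scalar multiple of a function $\prod_{u\in U}\alpha_u(x_u)$. Product functions span $F(U)$.

Fix a nonempty set $A\subseteq V$ and put $N=|\mathcal X_A|$. A family $\theta$ of *potentials* $\theta_K\in F(K)$, one for each nonempty complete set $K$, defines the *table*
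$$p_G(\theta)(x_A)=\sum_{x_{V\setminus A}}\prod_K\theta_K(x_K).$$
The *marginal model* $\mathcal M(G,A)$ consists of the tables with positive potentials and total sum one. By the Hammersley–Clifford theorem, these are the margins of the positive Markov distributions for $G$.

The *marginal variety* $\mathcal V(G,A)\subseteq F(A)$ is the Zariski closure of the set of all tables. It is an irreducible cone. Positive potentials are Zariski dense, so two marginal models satisfy the same polynomial equations exactly when their marginal varieties agree. They then have the same dimension, $\dim\mathcal V(G,A)-1$. Closures are Zariski closures unless stated otherwise, and *generic* means outside a proper algebraic subset.

Besides Ramsey's theorem and basic facts about varieties and algebraic groups, we use the following results.

**Proposition 1.1** ([12], [5])**.** (i) *A graph with no $g\times g$ grid minor has a tree decomposition whose bags have size bounded by a computable function of $g$.*

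(ii) *Every sufficiently long sequence of sets of size at most $w$ has a subsequence of length $\ell$ in which all pairwise intersections are equal. The required length is bounded by a computable function of $w$ and $\ell$.*

## 2. More on marginal varieties of multinomial graphical models

Let $C$ be a nonempty connected set of hidden vertices. Multiplying the potentials of the complete sets that meet $C$, and summing over $x_C$, gives a function $y_C\in F(\partial C)$. The potentials $\theta$ of $G-C$ define a linear map $L_C(\theta):F(\partial C)\to F(A)$ by
$$(L_C(\theta)y)(x_A)=\sum_{x_{V\setminus(A\cup C)}}y(x_{\partial C})\prod_{K\cap C=\emptyset}\theta_K(x_K).$$
The table of $G$ is then $L_C(\theta)y_C$, and the table of $G-C$ is $L_C(\theta)1$. Let $G/C$ be the graph obtained by contracting $C$ to one hidden vertex with $N$ levels.

**Proposition 2.1.** (i) *If $G'$ is obtained from $G$ by deleting edges and hidden vertices, every table of $G'$ is a table of $G$.*

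(ii) *If $\alpha,\beta$ are product functions on a subset $U$ of $\partial C$, then $y_C=\alpha+\beta$ for suitable potentials.*

(iii) *The set of tables of $G/C$ is $\bigcup_\theta\operatorname{im}L_C(\theta)$. In particular, $\mathcal V(G,A)\subseteq\mathcal V(G/C,A)$.*

(iv) *If a hidden vertex has more than $N$ levels, lowering this number to $N$ does not change the marginal variety.*

*Proof.* For (i), give each deleted vertex $v$ the constant potential $1/q_v$, and give the other lost complete sets potential one.

For (ii), use the vertices and the edges of a spanning tree of $C$ to force all variables of $C$ to take a common value, which is either the first or the second level. For each $u\in U$ choose an edge from $u$ to $C$. Let its potential be $\alpha_u$ at the first level and $\beta_u$ at the second. Put the two scalar factors on one vertex of $C$.

For (iii), each level of the new vertex can contribute any product function on $\partial C$. The space $\operatorname{im}L_C(\theta)$ has dimension at most $N$, so each of its elements is the image of a sum of $N$ product functions. The same argument applies to a vertex with more than $N$ levels, which gives (iv). □

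An *$A$-minor* of $G$ is obtained by deleting edges, deleting hidden vertices, and contracting edges whose two ends are hidden. Our main result is the following.

**Theorem 2.2.** *There is a computable function $f$ with the following property. Let $G$ be any undirected graph with any finite numbers of levels, and let $|\mathcal X_A|=N$. Then there are an $A$-minor $H$ of $G$ with at most $f(N)$ vertices, and an assignment of at most $N$ levels to each hidden vertex of $H$, such that*
$$\mathcal V(H,A)=\mathcal V(G,A).$$

The variables in $A$ keep their levels. A hidden variable created by contraction may have more levels than the variables it replaces.

**Corollary 2.3.** *Fix $A$ and its numbers of levels. As $G$ and the levels of its hidden variables vary, only finitely many marginal varieties occur, and their list is computable. In particular, their ideals are generated in a degree bounded in terms of $N$ alone.*

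*Proof.* There are finitely many graphs with at most $f(N)$ vertices and at most $N$ levels per vertex. The ideal of each marginal variety can be computed by elimination. □

## 3. An algorithm for finding the bounded model by deletion and contraction

We use three operations on a graph:

- $(O1)$ delete an edge;
- $(O2)$ delete a hidden vertex;
- $(O3)$ contract an edge with two hidden ends to a vertex with $N$ levels.

By Proposition 2.1, the first two can only shrink the marginal variety, and the third can only enlarge it. The varieties are irreducible, so an operation preserves the variety exactly when it preserves its dimension.

**Algorithm** Bounded_Model_Finder

**Input:** A graph $G$, its numbers of levels, and a nonempty set $A$ of interest.

**Output:** An $A$-minor $H$, with numbers of levels, such that $\mathcal V(H,A)=\mathcal V(G,A)$.

> **Begin**
>
> $H\leftarrow G$;
>
> lower to $N$ each number of levels that exceeds $N$;
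>
> $d\leftarrow\dim\mathcal V(H,A)$;
>
> **while** one of $(O1)$–$(O3)$ turns $H$ into a graph $H'$ with $\dim\mathcal V(H',A)=d$ **do** $H\leftarrow H'$;
>
> **return** $H$;
>
> **end**

Each dimension is the generic rank of the Jacobian of a polynomial map, so it can be computed. We make no claim that this computation is efficient. Each operation lowers the total number of vertices and edges, so the algorithm stops.

Call a graph *reduced* if every vertex has at most $N$ levels and none of $(O1)$–$(O3)$ preserves its marginal variety. The output is reduced. Theorem 2.2 therefore follows once we bound the size of reduced graphs, which is done in Section 6.

## 4. An example on six binary variables

Let $G_n$ consist of two paths $u_0,\dots,u_{2n}$ and $v_0,\dots,v_{2n}$, the edges $u_iv_i$, and two more vertices $a,b$ with edges $au_i$ and $bv_i$ for even $i$. This graph is planar and bipartite. All variables take the values $0,1$, and
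$$A=\{a,b,u_0,v_0,u_{2n},v_{2n}\}.$$
Both paths are induced, so the minimal collapsible set containing $A$ is the whole graph.

**Theorem 4.1.** *The Euclidean closures of the models $\mathcal M(G_n,A)$ form an increasing sequence that does not stabilize. There is no bound $h$ such that each of them is the Euclidean closure of an undirected multinomial marginal model with at most $h$ hidden variables.*

*Proof.* Regard a table as four $4\times4$ matrices $T^{ab}$, with rows indexed by $(u_0,v_0)$ and columns by $(u_{2n},v_{2n})$. The tables with positive potentials are
$$T^{ab}=\Delta_0^{ab}\prod_{i=1}^{2n}(X_i\otimes I)(I\otimes Y_i)\Delta_i^{ab}.\tag{4.1}$$
Here $X_i,Y_i$ are positive $2\times2$ matrices, and $\Delta_i^{ab}$ is diagonal with positive entries $\phi_i(a,u)\psi_i(u,v)\chi_i(v,b)$. For odd $i$, these entries do not depend on $a,b$. Let $\mathcal C_n$ be the Euclidean closure of this cone of tables. Letting factors tend to the identity gives $\mathcal C_n\subseteq\mathcal C_{n+1}$.

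Let $g_1,g_2,g_3,g_4$ be the matrix units for the successive transitions
$$00\to10\to11\to01\to00.$$
For $k=n+1$ and $\tau\ge1$, define
$$S^{ab}=\big[(I+a\tau g_1)(I+b\tau g_2)(I+a\tau g_3)(I+b\tau g_4)\big]^k .$$
This table lies in $\mathcal C_{4k}$. Indeed, let $\Delta$ have diagonal entries $\varepsilon^{u(a+1-v)}$, and let $X=\begin{pmatrix}1&\tau\varepsilon^2\\0&1\end{pmatrix}$. Then $\Delta(X\otimes I)\Delta^{-1}\to I+a\tau g_1$ as $\varepsilon\to0$. This factor can be placed between two consecutive even indices, and the other factors are obtained symmetrically. Direct multiplication gives
$$S^{00}=I,\quad S^{10}=I+k\tau(g_1+g_3),\quad S^{01}=I+k\tau(g_2+g_4),\quad S^{11}(00,00)\ge\tau^{4k}.$$

Suppose that tables (4.1) converge to $S$. Since $S^{00}$ is invertible, we may assume that all $X_i,Y_i$ are invertible. Relabel the levels of $u_i,v_i$, successively for $i\ge1$, to make all their determinants positive. This permutes the columns of the four matrices by a common permutation $\pi$.

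Expand the relabeled product as a sum over walks on the four states. A walk has $4n$ steps, and at each step one specified coordinate may change. Let $d^{ab}(s)$ be the weight of the walk that stays at $s$. The determinant of each factor is positive and at most the product of its diagonal entries. Hence
$$d^{ab}(s)\le T^{ab}(s,\pi s),\qquad \prod_s d^{ab}(s)\ge|\det T^{ab}|.$$
As $T^{00}\to I$, the permutation $\pi$ is eventually the identity. The matrices $S^{00},S^{10},S^{01}$ have unit diagonal and determinant one, so $d^{ab}(s)\to1$ for $ab\ne11$. The form of $\Delta_i^{ab}$ gives $d^{11}=d^{10}d^{01}/d^{00}$, so also $d^{11}(s)\to1$.

Consider a walk from $s$ with exactly one change, in the coordinate $u$. Its weight for $ab=11$ is its weight for $ab=10$ multiplied by $d^{01}(s)/d^{00}(s)$. It is therefore at most $k\tau+o(1)$. The same bound holds for a change in $v$.

Now consider a walk with $j\ge1$ changes, through the states $s_0,\dots,s_j$. Its weight for $ab=11$ is the product of the weights of the $j$ corresponding walks with one change, divided by $d^{11}(s_1)\cdots d^{11}(s_{j-1})$. Summing over walks and passing to the limit, we obtain
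$$\tau^{4n+4}\le S^{11}(00,00)\le(2k\tau)^{4n}.$$
This fails for large $\tau$. Thus $\mathcal C_n\ne\mathcal C_{4n+4}$, and normalizing proves the first assertion.

For the second, a table is a sum of nonnegative vectors in $\mathbb R^{64}$, one for each level of a given hidden variable. The potential of that variable reweights these vectors freely. By Carathéodory's theorem for cones, $64$ levels suffice. Models with at most $h$ hidden variables therefore have only finitely many Euclidean closures. □

For every $n$, formula (4.1) also gives
$$\det T^{00}\det T^{11}=\det T^{01}\det T^{10}.$$
So even the equations would change if all the hidden vertices of a long ladder were merged into one variable with many levels. Step 3 below deals with vertices such as $a$ and $b$ before any contraction is made.

## 5. Reduction for hierarchical models and tensor networks

A hierarchical model has one potential for each member of a generating class $\mathcal K$ of nonempty sets covering $V$. Its marginal variety is defined as in Section 1. Boltzmann machines of any depth are examples. So are tensor networks with freely varying tensors: the variables are the bonds and open legs, the generators are the nodes, and $A$ is the set of open legs. Bonds and legs of dimension one may be omitted.

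**Theorem 5.1.** *Fix $A$ and its numbers of levels. The marginal variety of every hierarchical model is that of a graphical model with at most $f(N)$ vertices and at most $N$ levels per vertex. In particular, a fixed space $\mathbb C^{q_1}\otimes\cdots\otimes\mathbb C^{q_k}$ contains only finitely many varieties of tensor networks with these open legs, over all networks and all bond dimensions.*

*Proof.* For each $K\in\mathcal K$, introduce a hidden vertex with $|\mathcal X_K|$ levels and join it to the members of $K$. Use no other edges. The graph is bipartite, so its complete sets are vertices and edges. Summing over the new vertex produces an arbitrary element of $F(K)$. The potentials of the original vertices can be absorbed into these functions. The two models thus have the same tables, and Theorem 2.2 applies. □

## 6. Validity of the Bounded_Model_Finder algorithm

We prove two lemmas and then bound the size of a reduced graph in four steps. Deleting a vertex from a large grid follows the irrelevant vertex method of Robertson and Seymour [13]. Shortening a long part with a small boundary is familiar from kernelization [2]. Passing from matrix products of constant rank to a group is a standard device for matrix semigroups; see [8]. The work here is to make these reductions preserve a marginal variety.

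**Lemma 6.1.** *For every nonempty connected hidden set $C$, there is $U\subseteq\partial C$ with $|U|\le N$ such that $L_C(\theta)F(U)=\operatorname{im}L_C(\theta)$ for generic $\theta$.*

*Proof.* Begin with $U=\emptyset$. Add a vertex of $\partial C$ whenever this raises the generic dimension of $I(\theta)=L_C(\theta)F(U)$. At most $N$ vertices are added. At the end,
$$I(\theta)=L_C(\theta)F(U\cup\{u\})$$
for generic $\theta$ and every $u\in\partial C$. The right side does not change when $\theta_{\{u\}}$ is multiplied by a function with no zeros. Hence $I$, as a rational map to a Grassmannian, depends on none of the potentials $\theta_{\{u\}}$ with $u\in\partial C$.

Now $I(\theta)$ contains $L_C(\theta)1$. Changing these potentials shows that it contains $L_C(\theta)\alpha$ for generic product functions $\alpha$ on $\partial C$. Such functions span $F(\partial C)$. □

The next lemma is a form of Larsen's alternative (see Katz [9]).

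**Lemma 6.2.** *Let $\Gamma\subseteq GL_r(\mathbb C)$ be a connected algebraic subgroup containing the scalars. If no nonzero homogeneous quadratic polynomial in the matrix entries vanishes on $\Gamma$, then $\Gamma=GL_r(\mathbb C)$.*

*Proof.* Put $W=\mathbb C^r$. No nonzero linear form vanishes on $\Gamma$, since its square would also vanish. Thus $\Gamma$ spans $\operatorname{End}W$, acts irreducibly, and is reductive.

By hypothesis, the operators $g\otimes g$ with $g\in\Gamma$ span the same space as those with $g\in GL_r$. The two groups therefore have the same commutant on $W\otimes W$. Equivalently, they have the same invariants in
$$W\otimes W\otimes W^*\otimes W^*\cong\operatorname{End}(\operatorname{End}W).$$
By reductivity, there is a projection of $\operatorname{End}W$ onto the Lie algebra of $\Gamma$ that commutes with conjugation by $\Gamma$. It must commute with conjugation by $GL_r$. The Lie algebra is thus an ideal of $\mathfrak{gl}_r$ containing the scalars. It is either the scalars, which forces $r=1$, or all of $\mathfrak{gl}_r$. □

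From now on, $G$ is reduced. By Proposition 2.1(i), deleting any nonempty set of edges or hidden vertices changes its marginal variety.

**Step 1: Exclusion of large grids.** Put $m=N^2$ and $g_j=2(N+1)^{m-j}-1$. Suppose that $G-A$ has a $g_0\times g_0$ grid minor. Let $C_0$ be the component containing it, and enlarge the branch sets so that they partition $C_0$.

We construct sets $C_0\supseteq\cdots\supseteq C_m$ such that $C_j$ is partitioned into the branch sets of a $g_j\times g_j$ grid. Given $C_j$ with $j<m$, choose $U_j\subseteq\partial C_j$ by Lemma 6.1, and choose a neighbor in $C_j$ of each vertex of $U_j$. Let $B_j$ be the union of the branch sets in the first column and in the rows containing these neighbors. Then $B_j$ is connected and $U_j\subseteq\partial B_j$. At most $N$ rows were used, so at least
$$(g_j-N)/(N+1)=g_{j+1}$$
consecutive rows were not. Let $C_{j+1}$ be the union of the branch sets of a $g_{j+1}\times g_{j+1}$ subgrid disjoint from $B_j$.

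Let $r_j$ be the generic rank of $L_{C_j}$. Summing first over $C_j\setminus C_{j+1}$ shows that $L_{C_{j+1}}$ factors through $L_{C_j}$. Hence $N\ge r_0\ge\cdots\ge r_m\ge1$, and there is an $i$ with
$$r_i=\cdots=r_{i+N}=r.$$
Fix generic potentials $\theta^\circ$ for $G-C_i$, and put $I=\operatorname{im}L_{C_i}(\theta^\circ)$. For $i\le j\le i+N$, let $W_j$ be the closure of the set of tables of $G-C_j$ whose potentials extend $\theta^\circ$. These are irreducible varieties, and
$$W_i\subseteq\cdots\subseteq W_{i+N}\subseteq I.$$

Suppose that $W_j=W_{j+1}$. For a generic extension $\theta$ of $\theta^\circ$ to $G-C_j$, the point $L_{C_j}(\theta)1$ is smooth on $W_j$. Moreover $L_{C_j}(\theta)F(U_j)=I$, since it is a subspace of $I$ of dimension $r$. Apply Proposition 2.1(ii) to $B_j$. For every product function $\alpha$ on $U_j$, the line
$$L_{C_j}(\theta)(1+t\alpha),\qquad t\in\mathbb C,$$
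lies in $W_{j+1}=W_j$. The directions of these lines span $I$. The tangent space therefore has dimension $r$, and $W_j=I$.

If instead all $N$ inclusions are strict, then $\dim W_{i+N}\ge N\ge r$. In either case $W_{i+N}=I$. So $\mathcal V(G-C_{i+N},A)$ contains $\operatorname{im}L_{C_i}(\theta^\circ)$ for generic $\theta^\circ$, and hence contains $\mathcal V(G,A)$. This is impossible in a reduced graph.

We have $|A|\le N$. By Proposition 1.1(i), $G$ has a tree decomposition with bags of size at most a computable number $w=w(N)$.

**Step 2: Existence of a long strip.** A *strip of length $m$* consists of disjoint sets $Z,D_0,C_1,D_1,\dots,C_m,D_m$ such that:

1. $|Z|\le w$, and all the other sets are hidden;
2. each $C_i$ is nonempty and connected, and $\partial C_i\subseteq D_{i-1}\cup D_i\cup Z$;
3. $\partial D_i\subseteq C_i\cup C_{i+1}\cup Z$ for $0<i<m$;
4. at most $w$ vertices of $C_i$ have neighbors in $D_i$.

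The sets $D_i$ may be empty. We claim that, for any given $m$, a sufficiently large $G$ has such a strip.

Root the tree decomposition, duplicating bags so that each node has at most two children. For a node $t$, let $R_t$ consist of the vertices that occur below $t$ but not in its bag. Then $|\partial R_t|\le w$, and these sets decrease along each downward path. Every internal node $t$ has a child $t'$ with $|R_{t'}|\ge|R_t|/2-w$, and $R_t$ is empty at a leaf. We may assume, after increasing $w$ by $N$ at the outset, that every bag contains $A$.

Following the larger child therefore gives a strictly decreasing sequence of hidden sets $R_0\supset R_1\supset\cdots$ whose length tends to infinity with $|V|$. By Proposition 1.1(ii), pass to a subsequence with
$$\partial R_i\cap\partial R_j=Z\qquad(i\ne j).$$

For $i<j$, call a component of $G(R_i\setminus R_j)$ *crossing* if it has a neighbor in $R_j$ and a neighbor outside $R_i\cup Z$. There are at most $w$ such components, because each meets $\partial R_j$. By Ramsey's theorem, pass to a subsequence $R_0,\dots,R_\ell$, with $\ell=3m$, for which their number is a constant $c$.

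Define the layers
$$V_0=V\setminus(R_0\cup Z),\qquad V_j=R_{j-1}\setminus R_j\quad(1\le j\le\ell),\qquad V_{\ell+1}=R_\ell.$$
They partition $V\setminus Z$. An edge of $G-Z$ joins equal or consecutive layers, since a vertex of $V_j$ with a neighbor in $R_{j+1}$ would lie in $\partial R_j\cap\partial R_{j+1}=Z$.

Suppose that $c=0$. A component of $G-Z$ that meets $V_j$, with $1<j<\ell$, then lies in $V_{j-1}\cup V_j\cup V_{j+1}$. Take for $C_i$ a component meeting $V_{3i-1}$, and let every $D_i$ be empty.

Suppose that $c>0$. Each of the $c$ crossing components of $G(R_0\setminus R_\ell)$ contains a crossing component of each layer $V_1,\dots,V_\ell$. By counting, it contains exactly one. Choose such a component $J$, and let $C_i$ be the crossing component in $J\cap V_{2i}$. Let $D_i$ consist of $J\cap V_{2i+1}$, together with those noncrossing components of $J\cap V_{2i}$ and $J\cap V_{2i+2}$ that have a neighbor in $V_{2i+1}$. A noncrossing component has neighbors in at most one adjacent layer. This gives disjointness and conditions 2 and 3. The vertices in condition 4 belong to $\partial R_{2i}$, so the claim is proved.

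**Step 3: Removal of the edges to $Z$.** Suppose that $G$ has a strip whose length $m\ge2$ is large in terms of $N$ and $w$.

Assign to the index $i$ the complete sets that meet $C_i$, and the complete subsets of $D_i\cup Z$ that meet $D_i$. For $z\in\mathcal X_Z$, multiply their potentials and sum over $x_{C_i}$. The result is a matrix $T_i^z$ with rows $\mathcal X_{D_{i-1}}$ and columns $\mathcal X_{D_i}$. By condition 4, its rank is at most $N^w$.

Write $T_i=(T_i^z)_z$, and multiply such tuples componentwise. Different factors $T_i$ have disjoint sets of parameters. By conditions 2 and 3, the table of $G$ is a linear function of $T_1\cdots T_m$, with coefficients depending only on the unassigned potentials.

Call the parameters of a factor *$Z$-free* if each of its complete sets that meets $Z$ has potential one. For any one $z$, every value of $T_i^z$ is attained with $Z$-free parameters: absorb $\theta_K(\cdot,z)$ into $\theta_{K\setminus Z}$. In particular, the generic rank of $T_{i+1}^z\cdots T_j^z$ does not depend on $z$.

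Color each pair $i<j$ by this rank. By Ramsey's theorem, a stretch of consecutive factors can be grouped into products $M_1,\dots,M_t$, with $t$ as large as we need, so that every product $M_a^z\cdots M_b^z$ has the same generic rank $r$. Here $1\le r\le N^w$.

Fix generic potentials $\theta^\circ$, and factor
$$M_a^z(\theta^\circ)=P_a^zQ_a^z,$$
where $P_a^z$ has $r$ columns and $Q_a^z$ has $r$ rows. For even indices $a<b$, let $Y_{ab}$ be the closure, in the group $\prod_zGL_r$, of the set of invertible values of
$$Q_aM_{a+1}\cdots M_{b-1}P_b$$
as the parameters of the middle factors vary. The value at $\theta^\circ$ is invertible, so $Y_{ab}$ is nonempty and irreducible.

The dimension of $Y_{ab}$ is the generic rank of the Jacobian of $M_a\cdots M_b$ with respect to the middle parameters. It is therefore independent of the generic choice of $\theta^\circ$, and it is at most $N^{3w}$. A second use of Ramsey's theorem gives even indices $a_1<\cdots<a_6$, independent of $\theta^\circ$, for which all these dimensions agree.

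For selected indices $a<b<c$, we have $Y_{ab}Y_{bc}\subseteq Y_{ac}$, because $P_bQ_b$ is a value of $M_b$. Translates of these varieties are closed and irreducible, and all have the same dimension. Hence
$$Y_{ac}=Y_{ab}\,y=y'\,Y_{bc}\qquad\text{for all }y\in Y_{bc},\ y'\in Y_{ab}.\tag{6.1}$$

Let $\operatorname{Int}(a,b)$ be the set of variables summed out in $M_{a+1}\cdots M_{b-1}$. It consists of the $C_i$ for which $T_i$ occurs in this product, and the $D_i$ for which both $T_i$ and $T_{i+1}$ occur. Every complete set meeting $\operatorname{Int}(a,b)$ is assigned to one of these factors.

Take $(a,b,c)=(a_1,a_2,a_6)$. For each $z$, some $Z$-free parameters make
$$Q_b^zM_{b+1}^z\cdots M_{c-1}^zP_c^z$$
invertible. Generic $Z$-free parameters thus do so for all $z$ at once, and they give an element $y\in Y_{bc}$.

Let $G'$ be obtained by deleting all edges between $Z$ and $\operatorname{Int}(a_2,a_6)$. Use the $Z$-free parameters just chosen between $b$ and $c$, vary the parameters strictly between $a$ and $b$, and keep all others at $\theta^\circ$. The resulting tables are tables of $G'$. By (6.1), their closure contains $p_G(\theta^\circ)$. Since $\theta^\circ$ is generic,
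$$\mathcal V(G',A)=\mathcal V(G,A).$$
As $G$ is reduced, there are no edges between $Z$ and $\operatorname{Int}(a_2,a_6)$.

**Step 4: Contraction inside the strip.** The factors from $M_{a_3}$ to $M_{a_5}$ are now known not to depend on $z$. Use the same factorizations for all $z$, so that the corresponding varieties $Y_{ab}$ lie in a single copy of $GL_r$.

Take $(a,b,c)=(a_3,a_4,a_5)$, fix $y,y'$ as in (6.1), and put
$$\Gamma=y'^{-1}Y_{ab}=Y_{bc}\,y^{-1}.$$
This set is closed and irreducible, and it contains the identity. Also
$$\Gamma\Gamma=y'^{-1}Y_{ab}Y_{bc}\,y^{-1}\subseteq y'^{-1}Y_{ac}\,y^{-1}=\Gamma.$$
For $g\in\Gamma$, comparing dimensions gives $g\Gamma=\Gamma$. So $\Gamma$ is a connected algebraic group. It contains the scalars, because any one potential can be rescaled.

Choose a factor $T_i$ of $M_{a+1}$. Vary only the potentials of complete sets meeting $C_i$, keeping the others at $\theta^\circ$. Regard $y_{C_i}$ as a matrix whose rows and columns are the configurations of $\partial C_i\cap D_{i-1}$ and $\partial C_i\cap D_i$. Then
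$$Q_aM_{a+1}\cdots M_{b-1}P_b=L\,y_{C_i}R$$
for fixed matrices $L,R$. The value at $\theta^\circ$ is invertible, so $L$ and $R$ both have rank $r$. The map $h\mapsto LhR$ from $F(\partial C_i)$ to the $r\times r$ matrices is therefore onto.

Suppose that a quadratic form vanishes on $Y_{ab}$. It vanishes on all values $L\,y_{C_i}R$, since the invertible ones are dense among them. By Proposition 2.1(ii), its pullback to $F(\partial C_i)$ vanishes at $\alpha$, $\beta$ and $\alpha+\beta$ for all product functions $\alpha,\beta$. By polarization the pullback is zero, and so is the form itself. The same conclusion holds for the translate $\Gamma$. Lemma 6.2 gives $\Gamma=GL_r$, and hence
$$Y_{ac}=GL_r.$$

Since $c-a\ge4$, some $C_j$ lies in $\operatorname{Int}(a,c)$ together with $D_{j-1}$ and $D_j$. A vertex of $C_j$ has no neighbor in $Z$. It is not isolated, because an isolated hidden vertex could be deleted. So there is an edge $e$ with both ends in $\operatorname{Int}(a,c)$.

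Contract $e$ by $(O3)$. In the expression for the table, this replaces $M_{a+1}\cdots M_{c-1}$ by some matrix $X$ independent of $z$, and changes nothing else. With the other parameters at $\theta^\circ$, the table depends linearly on
$$M_aXM_c=P_a(Q_aXP_c)Q_c.$$
Because $Y_{ac}=GL_r$, every $r\times r$ matrix is in the closure of the values that $Q_aM_{a+1}\cdots M_{c-1}P_c$ takes in $G$. This table therefore belongs to $\mathcal V(G,A)$. Such tables are dense in $\mathcal V(G/e,A)$, and Proposition 2.1(iii) now gives
$$\mathcal V(G/e,A)=\mathcal V(G,A).$$
This contradicts the assumption that $G$ is reduced.

The length of a strip in a reduced graph is thus bounded in terms of $N$ and $w(N)$. By Step 2, so is the number of vertices. Every threshold came from an explicit formula, from Proposition 1.1, or from the finite Ramsey theorem, so the resulting bound $f(N)$ is computable. This proves Theorem 2.2. □
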